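# A ringing proportional-integral-derivative optimizer finds global minima of submodular set functions and Rastrigin-type losses

Claude

*Autonomous unpublished manuscript*

Integral action has been proposed as a way to make optimizers escape local minima. On losses with spurious minima, however, the guarantees for the proportional-integral-derivative accelerated optimizer (PIDAO) stop at stationarity. Here we prove global guarantees for structured nonconvex losses when the controller has complex zeros, so that it rings. With fast undamped ringing along the all-ones direction, Enhanced PIDAO minimizes every submodular set function that has a unique minimizer, using only the gradient of its sigmoid relaxation. After a number of periods polynomial in the dimension and the inverse relative optimality gap, the state at the end of each period encodes the optimal set. With slow damped ringing of sufficient initial amplitude, the standard discrete PIDAO converges linearly to the global minimizer of a class of submodular losses that includes attractively coupled Rastrigin functions. It also passes through axis-aligned ripples of balanced slope, with an accuracy independent of their height. On the scalar Rastrigin function with deep wells, one fixed tuning succeeds from rest at every distant point, whereas no continuous-time tuning without the integral term does. The gains lie outside the nonconvex convergence region originally given for PIDAO, and the polynomial bounds have high degree.

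---

Chen et al. [1] apply a proportional-integral-derivative (PID) controller to the gradient of a loss $f$ in Polyak's heavy-ball equation [2]:

$$\ddot X+a\dot X+k_p\nabla f(X)+k_i\int_0^t\big(\nabla f(X)+c\dot X\big)\,ds+k_d\frac{d}{dt}\nabla f(X)=0. \tag{1}$$

The case $c=0$ is PIDAO, and the case $c>0$ is Enhanced PIDAO. They argue that the accumulated gradient must eventually be cancelled, which carries the optimizer out of local minima. They call this the offset effect and illustrate it on the Rastrigin function. Their theorem for general nonconvex losses gives $\nabla f(X(t))\to0$ but does not say which critical point is approached. Related work proposes other PID optimizers [3] and determines convergence regions for their gains [4]. We know of no proof that integral action finds a global minimum among spurious ones.

Existing global guarantees use other resources. Simulated annealing injects noise and needs a cooling schedule governed by the barrier heights [5]. Smoothing methods minimize perturbed convex or Polyak–Łojasiewicz (PL) functions by random perturbations [6] or nonlocal quadrature [7]. Periodic dither is a classical way to smooth a nonlinearity [8], and decaying dither is used in global extremum seeking [9]. Closest in mechanism is the hysteretic optimization of Zaránd et al. [10], which applies an alternating field of decreasing amplitude. They note that this puts the noninteracting Preisach model in its ground state, but give no convergence proof for interacting systems. For the random-field Ising ferromagnet, slow demagnetization generally misses the ground state [11].

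In this paper we show that a PID controller generates such an alternating field by itself when $k_ds^2+k_ps+k_i$ has lightly damped complex zeros. The nonconvex convergence region of [1] excludes this regime, because it requires $k_p>k_i/a+ak_d\ge2\sqrt{k_ik_d}$. We prove global guarantees for both fast and slow ringing. The fast regime covers the sigmoid relaxation of every ferromagnet with arbitrary local fields and a unique ground state.

Submodular minimization is solvable in polynomial time by dedicated algorithms [12], and we do not improve their complexity. The contribution is that a fixed linear feedback law suffices, without noise, function values, restarts or a gain schedule. The proofs draw on the Lovász extension [13], the no-passing property of driven elastic media [14], the method of moving planes [15], and the view of ripples as dry friction [16].

## Results

Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. A $C^2$ function is *submodular* if its mixed second partial derivatives are nonpositive. A set function is submodular if $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$. A function $g$ is $\mu$-PL if $\|\nabla g\|^2\ge2\mu(g-\min g)$. The theorems are stated in Methods and proved in the Supplementary Information (SI).

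### Problem setup: ringing gains

Take $k_p=ak_d$ and define the *tilt* $p=\nabla f(X)+\dot X/k_d$. Equation (1) gives

$$\dot X=k_d\big(p-\nabla f(X)\big),\qquad \ddot p+a\dot p+\frac{k_i}{k_d}p=\frac{k_i}{k_d}\Big(\frac1{k_d}-c\Big)\dot X, \tag{2}$$

with $\dot p(0)=-ap(0)$. Thus $X$ descends the tilted loss $f(x)-\langle p,x\rangle$, while $p$ is an oscillator.

For Enhanced PIDAO with $c=1/k_d$, the oscillator is autonomous and can have any frequency. For PIDAO it is nearly autonomous when its frequency is low. In that case we work directly with the algorithm PIDAO (SI) of [1], which for $k_p=ak_d$ reads

$$z_{k+1}=z_k+h\nabla f(x_k),\quad y_{k+1}=\frac{y_k-hk_iz_{k+1}}{1+ha},\quad x_{k+1}=x_k+hy_{k+1}-hk_d\nabla f(x_k). \tag{3}$$

We start from $z_0=0$ and $y_0=k_dq$, where $q$ is the initial tilt. The start from rest used in [1] is $q=\nabla f(x_0)$.

### Fast ringing minimizes submodular set functions

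Let $\mathcal F$ be the multilinear extension of a submodular set function $F$, and let $\sigma(s)=1/(1+e^{-s})$. The usual differentiable relaxation is

$$f(x)=\mathcal F\big(\sigma(x_1),\dots,\sigma(x_n)\big),\qquad \inf f=\min F. \tag{4}$$

Gradient flow can fail on this loss. For example, let $\mathcal F(v)=\frac1n\sum_jv_j-2\prod_jv_j$ with $n\ge5$. All partial derivatives of $f$ are positive on $\{x\le0\}$. A flow started there keeps $f>0$, although $\inf f=-1$.

Theorem 1 shows that Enhanced PIDAO finds the optimal set whenever it is unique. Fast ringing sweeps the state back and forth along $\mathbf 1$, so the sigmoids switch in the order of their coordinates. The loss integrated along this sweep is close to the Lovász extension of $F$.

### Slow ringing converges to the global minimizer

Theorem 2 concerns the last iterate of (3). Its main example is

$$f(x)=\sum_j\Big[\tfrac12x_j^2+B_j(1-\cos x_j)\Big]+\sum_{j<l}\psi_{jl}(x_j-x_l), \tag{5}$$

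where $0\le B_j\le B$, and the $\psi_{jl}$ are arbitrary even convex $C^2$ functions with bounded second derivatives. For suitable gains and $q\ge(B+2\pi)\mathbf 1$, the iterates converge linearly to the global minimizer.

The proof makes the offset effect precise: the mirror image of each turning point is a barrier for the neighbouring swings. Without coupling, Corollary 1 allows an unknown rotation and shift, and a start from rest. Its gains and iteration bound do not depend on the dimension, although there can be exponentially many local minima.

### Slow ringing passes through balanced ripples

Theorem 3 needs neither submodularity nor symmetry. It treats a confining loss $f=g+r$, where $g$ is smooth and possibly nonconvex. The axis-aligned ripples $r$ have wavelength at most $\delta$ and extreme slopes close to $\pm B$. A sinusoidal quantization penalty is an example, but periodicity is not required.

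PIDAO reaches a point at which $\nabla g$ is of order $\delta$, however large $B$ is. If $g$ is PL with a unique minimizer, the iterates then stay within $O(\delta\sqrt n)$ of it. Directional Gaussian smoothing also attains accuracy proportional to the wavelength, for strongly convex $g$ and periodic or band-limited ripples [7].

### Which minimum slow ringing selects

For generic confining losses in one dimension, Theorem 4 identifies the limit completely. It is found by repeatedly locating the steepest slope between the remaining critical points and discarding everything uphill of it.

In a double well, slow ringing therefore chooses the well with the steeper inner wall, regardless of depth or flatness. Some structural hypothesis is consequently necessary in Theorem 2.

### The integral term is necessary

Setting $k_i=0$ in (1) gives the heavy ball with optional Hessian damping. Theorem 5 shows that every such optimizer fails on the Rastrigin function with deep wells, from arbitrarily distant starting points. By Corollary 1, one tuning with $k_i>0$ succeeds from all distant starting points.

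## Discussion

These results establish the global search ability suggested in [1] on explicit classes of losses, and identify the ringing of the controller as a mechanism for it.

They have four limitations. First, our gains differ from those used in the experiments of [1], so the theorems do not explain those particular runs. Second, the gains depend on bounds for the problem, and the initial tilt must be aligned with the coordinates in the coupled cases. Third, we have not optimized the exponents, and the bound in Theorem 1 is pseudo-polynomial for integer-valued set functions. Fourth, Theorem 1 concerns states at the ends of periods. We make no claim about the limit if fast ringing is allowed to die out.

It remains open whether a linear controller of fixed order can make the whole trajectory approach the infimum of every loss (4).

## Methods

### Global minimization under fast ringing

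**Theorem 1.** Let $\mathcal F\in C^2([0,1]^n)$ be submodular, with first and second partial derivatives bounded in absolute value by $M$. Put $F(S)=\mathcal F(1_S)$ and $f(x)=\mathcal F(\sigma(x_1),\dots,\sigma(x_n))$. Suppose that $F(S)\ge F(S^\star)+\Delta$ for all $S\ne S^\star$, where $\Delta>0$, and let $\kappa=nM/\Delta$. Choose

$$c>0,\qquad A\ge\max\{500\kappa^2,\,2\|X(0)\|_\infty\},\qquad 0<\eta\le\frac1{20\kappa^2A\Delta},\qquad \omega=\frac{2\pi}{c\eta}.$$

Run (1) with $a=k_p=0$, $k_d=1/c$, $k_i=\omega^2/c$ and $\dot X(0)=A\omega\mathbf 1-k_d\nabla f(X(0))$. Then for every integer $m\ge20nA^2/(\eta\Delta)$, the state $x=X(2\pi m/\omega)$ satisfies

$$x_j>A/4\quad(j\in S^\star),\qquad x_j<-A/4\quad(j\notin S^\star),\qquad |f(x)-F(S^\star)|\le nMe^{-A/4}.$$

The proof is in SI Section A. For a multilinear extension, $F(S^\star)=\inf f$ and one can take $M=2(\max F-\min F)$. From $X(0)=0$, the extreme choices of $A$ and $\eta$ require $O(n\kappa^8)$ periods.

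For integer-valued $F$, ties are removed by adding $|S|/(n+1)$. The minimizers of $F$ are closed under intersection, so this selects the smallest one and gives $\Delta\ge1/(n+1)$.

### Gains for slow ringing

Theorems 2–4 use the following confinement assumption.

**Assumption S.** The loss is $f=f_0+r_0$ with $f_0,r_0\in C^2$. The gradients of $f$ and $f_0$ are $L$-Lipschitz, and $f_0$ is $\mu$-PL with a unique minimizer $x^\circ$. The number $Q$ bounds $\sup\|\nabla r_0\|$, $\|\nabla f_0(x_0)\|$ and $\|q\|$.

This includes any loss with bounded gradient and Hessian, plus weight decay. Choose $0<\eta\le1/L$, $0<\zeta\le1/100$ and a positive integer $N$ with

$$\theta:=\pi/N\le\eta\mu\zeta^3.$$

Put $\lambda=e^{(\mathrm i-\zeta)\theta}$ and $\rho=|\lambda|$. For any $h>0$, the *slow ringing gains* are

$$k_d=\frac\eta h,\qquad a=\frac2h\Big(\frac{\cos\theta}\rho-1\Big),\qquad k_p=ak_d,\qquad k_i=\frac{k_d|1-\lambda|^2}{h^2\rho^2}. \tag{6}$$

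All four are positive. The ringing decays by a factor $e$ in $1/(\zeta\theta)$ steps. For the smallest admissible $N$, this is $O(1/(\eta\mu\zeta^4))$.

### Global convergence under a reflection inequality

**Theorem 2.** Let $f$ be submodular and satisfy Assumption S. Suppose there are points $x^-\le x^+$ and numbers $\gamma>0$, $B\ge0$ such that, for both signs, all $x$ and all $s\ge0$,

$$\pm\big[\nabla f(x)+\nabla f(2x^\pm-x)\big]\ge\gamma\mathbf 1,\qquad \pm\nabla f(x^\pm\pm s\mathbf 1)\ge-B\mathbf 1. \tag{7}$$

Run (3) with gains (6) and $\zeta\le\gamma/(100Q)$, where either $q\ge(B+\gamma)\mathbf 1$ or $q\le-(B+\gamma)\mathbf 1$. Let $K=N\big(\lceil\ln(4Q/\gamma)/(\pi\zeta)\rceil+2\big)$.

(i) The box $\{x^-\le x\le x^+\}$ contains every global minimizer of $f$ and every iterate $x_k$ with $k\ge K$.

(ii) Suppose also that $x^\pm=x^\star\pm d\mathbf 1$ and $\pm\nabla f(x^\star\pm s\mathbf 1)\ge\mu s\mathbf 1$ for $0\le s\le d$. Then $x^\star$ is the unique global minimizer, and

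$$\|x_k-x^\star\|_\infty\le\frac{6Q}\mu e^{-\zeta\theta(k-K)/4}\qquad(k\ge K).$$

The loss (5) is even and satisfies $\nabla f(x+2\pi\mathbf 1)=\nabla f(x)+2\pi\mathbf 1$ and $\partial_jf(s\mathbf 1)=s+B_j\sin s$. It therefore meets all these conditions with $x^\star=0$, $d=\pi$, $\gamma=2\pi$ and $\mu=1$.

**Corollary 1.** Let $f(x)=\sum_j[\frac12u_j^2+B_j(1-\cos u_j)]$, where $u=U(x-x^\star)$, $U$ is orthogonal, $0\le B_j\le B$ and $B\ge2\pi$. Use (6) with $\mu=1$, $L=1+B$ and $\zeta=1/(200B)$. Start from rest at any point with $|u_{0,j}|\ge5B$ for all $j$. Then, for $0<\varepsilon\le1$,

$$\|u_k\|_\infty\le\varepsilon\quad\text{whenever}\quad k\ge\frac{C}{\zeta\theta}\ln\frac{\|u_0\|_\infty}{\varepsilon},$$

where $C$ is an absolute constant. For $\eta=1/L$ and the smallest $N$, one has $1/(\zeta\theta)=O(B^5)$.

Both results are proved in SI Section C, which also transfers their bounds to the differential equation (1) with $c=0$.

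### Accuracy on losses with balanced ripples

**Theorem 3.** Let $f=g+r$ satisfy Assumption S, where $g\in C^2$ and $\nabla g$ is $\ell$-Lipschitz in the maximum norm, with $\ell\ge\mu$. Let $\delta>0$ and $B\ge10\ell\delta$. Suppose that, for each $j$:

- $|\partial_jr|\le B$ everywhere;
- every closed interval of length $\delta$ contains numbers $s^+$ and $s^-$ such that $\pm\partial_jr\ge B-\ell\delta$ on the hyperplane $x_j=s^\pm$.

Take $q=A\mathbf 1$ with $A\ge B$, and put $\Lambda=Q/(\mu\delta)$. Run (3) with gains (6), $\zeta\le1/(100\Lambda^3)$ and $\eta\le1/(L+8\ell\Lambda)$. Then there are $K\le\ln(3A/B)/(\zeta\theta)$ and a point $v$ with

$$\|x_K-v\|_\infty\le2\delta,\qquad\|\nabla g(v)\|_\infty\le9\ell\delta.$$

Every later iterate lies within $2\delta$ of $\{g\le g(v)\}$ in the maximum norm. If $g=f_0$, then

$$\|x_k-x^\circ\|\le11(\ell/\mu)\,\delta\sqrt n\qquad(k\ge K).$$

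The proof is in SI Section D.

### Selection rule in one dimension

Let $n=1$, and suppose that $f$ satisfies Assumption S and has only nondegenerate critical points. There are then finitely many. Call an interval between consecutive critical points a *gap*, and call the maximum of $|f'|$ on it its *steepness*. Assume that the steepnesses are distinct.

Starting with all critical points, take the steepest gap between remaining points and delete every remaining point on its uphill side. Repeat until one point $x^\star$ is left.

**Theorem 4.** If $q\ne0$ and $|q|$ exceeds every steepness, then for all sufficiently small $\zeta$ the iterates (3) with gains (6) converge linearly to $x^\star$.

The proof is in SI Section E.

### Failure without integral action

**Theorem 5.** Let $f(x)=\frac12x^2+B(1-\cos x)$ with $B\ge100$. Assume that its critical points are nondegenerate, which excludes only countably many $B$. Let $k_i=0$, $k_p>0$ and $a,k_d\ge0$. Then there is an unbounded open set of points from which the solution of (1), started at rest, does not converge to the global minimizer.

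The proof is in SI Section F.

## Supplementary Information

### A. Proof of Theorem 1

We use Kamke's comparison theorem [17]. Let $G(t,v)$ be continuous and Lipschitz in $v$, with $G_j$ nondecreasing in $v_l$ for $l\ne j$. If $\dot W\le G(t,W)$, $\dot V=G(t,V)$ and $W\le V$ at some time, then $W\le V$ at all later times.

Adjacent vertices of the cube have values differing by at most $M$, so $\Delta\le M$ and $\kappa\ge1$. Both $\sigma'(s)$ and $|\sigma(s)-1_{s>0}|$ are at most $e^{-|s|}$.

**Step 1: a one-sided system.** By (2), $k_dp=A\omega\cos(\omega t)\mathbf 1$. Hence $W=X-A\sin(\omega t)\mathbf 1$ solves

$$\dot W=-k_d\nabla f(W+A\sin(\omega t)\mathbf 1),$$

and $W=X$ at the ends of periods.

Let $J$ be the complement of $S^\star$. We first bound the coordinates in $J$, and may assume that $J\neq\emptyset$. For $v\in\mathbb R^J$, evaluate $\mathcal F$ with arguments $\sigma(v_j)$ on $J$ and $1$ on $S^\star$, subtract $F(S^\star)$, and call the result $\tilde f(v)$. Then $|\partial_j\tilde f(v)|\le Me^{-|v_j|}$, and $\nabla\tilde f$ is $nM$-Lipschitz in the maximum norm.

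Submodularity gives $\partial_jf(x)\ge\partial_j\tilde f(x_J)$ for $j\in J$. So $W_J$ is a subsolution of

$$\dot V=-k_d\nabla\tilde f(V+A\sin(\omega t)\mathbf 1), \tag{8}$$

a system to which Kamke's theorem applies.

**Step 2: a barrier profile.** Define

$$H(v)=\int_{\mathbb R}\big[\tilde f(v+s\mathbf 1)-\tilde f(s\mathbf 1)\big]ds.$$

The exponential bounds show that $H$ is $C^1$, with $\partial_jH(v)=\int\partial_j\tilde f(v+s\mathbf 1)\,ds$.

For $T\subseteq J$, put $\tilde F(T)=F(S^\star\cup T)-F(S^\star)$. This is zero for $T=\emptyset$ and at least $\Delta$ otherwise. Moreover,

$$|\tilde f(v)-\tilde F(\{j:v_j>0\})|\le M\sum_je^{-|v_j|}.$$

Apply this bound to both terms in $H$. For $v\ge0$ it gives

$$H(v)\ge\int_0^\infty\tilde F(\{j:v_j>s\})\,ds-4nM\ge\Delta\|v\|_\infty-4nM.$$

The function $H(v)-\frac\Delta{2n}\sum_jv_j$ vanishes at $0$ and is at least $\frac\Delta2\|v\|_\infty-4nM$ on the nonnegative orthant. It therefore has a minimizer $\bar v$ on that orthant. Comparison with $0$ and the first-order conditions give

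$$0\le\bar v\le8\kappa\mathbf 1,\qquad\partial_jH(\bar v)\ge\frac\Delta{2n}\quad(j\in J). \tag{9}$$

**Step 3: the average force on the barrier.** Let $\phi(u)=1/(\pi\sqrt{A^2-u^2})$ for $|u|<A$, and $\phi=0$ elsewhere. For $|\xi|\le A/2$, the mean of $\partial_j\tilde f(\bar v+(\xi+A\sin\omega t)\mathbf 1)$ over one period is

$$\Gamma_j(\xi)=\int\partial_j\tilde f(\bar v+s\mathbf 1)\,\phi(s-\xi)\,ds.$$

Consequently,

$$|\Gamma_j(\xi)-\phi(-\xi)\partial_jH(\bar v)|\le M\int e^{-|s+\bar v_j|}\,|\phi(s-\xi)-\phi(-\xi)|\,ds.$$

On $[-3A/4,3A/4]$ we have $|\phi'|\le A^{-2}$. The range $|s|\le A/4$ thus contributes at most $2M(8\kappa+1)/A^2$. For $|s|>A/4$ we have $|s+\bar v_j|\ge A/8$. Since $\int\phi=1$ and $\phi(-\xi)\le1/A$, this range contributes at most $2Me^{-A/8}\le M/A^2$.

Using (9), $\phi(-\xi)\ge1/(\pi A)$ and $A\ge500\kappa^2$, we obtain

$$\Gamma_j(\xi)\ge\frac\Delta{nA}\Big(\frac1{2\pi}-\frac{19\kappa^2}A\Big)\ge\frac\Delta{10nA}.$$

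**Step 4: sliding the barrier.** Start (8) at $\bar v+\xi\mathbf 1$. Since $2\pi k_d/\omega=\eta$, each coordinate moves by at most $\eta M$ during one period. At the end of the period,

$$V_j\le\bar v_j+\xi-\eta\Gamma_j(\xi)+nM^2\eta^2\le\bar v_j+\xi-\frac{\eta\Delta}{20nA}.$$

Initially $W_J\le\bar v+(A/2)\mathbf 1$. Comparison and induction on $m$ give

$$X_J(2\pi m/\omega)\le\bar v+\max\Big\{-\frac A2,\ \frac A2-\frac{m\eta\Delta}{20nA}\Big\}\mathbf 1.$$

For $m\ge20nA^2/(\eta\Delta)$, each of these coordinates is at most $8\kappa-A/2<-A/4$.

For the coordinates in $S^\star$, apply the same argument to $-X$ and $\mathcal F(\mathbf 1-\cdot)$. This reverses the sign of the sinusoid, which does not change its distribution. The bound on $f(x)$ follows from $|\sigma(s)-1_{s>0}|\le e^{-|s|}$. ∎

### B. The tilt under slow ringing

Put $p_k=y_{k+1}/k_d$, so that $p_{-1}=q$, and put $\Phi(x)=x-\eta\nabla f(x)$. Then

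$$x_{k+1}=\Phi(x_k)+\eta p_k. \tag{10}$$

Fix a reference point $\bar x$. Let $I_k=z_{k+1}/h+(x_{k+1}-\bar x)/\eta$ for $k\ge-1$, and $I_{-2}=I_{-1}-q$. Then $p_k=I_k-I_{k-1}$.

With $b=h^2k_i/k_d$, the second equation in (3) is $(1+ha)p_k=p_{k-1}-bz_{k+1}/h$. The gains (6) satisfy $1+ha+b=\rho^{-2}$ and $2+ha=2\cos\theta/\rho$. Therefore

$$I_k-(\lambda+\bar\lambda)I_{k-1}+|\lambda|^2I_{k-2}=\frac{|1-\lambda|^2}\eta(x_{k+1}-\bar x).$$

Set $\tau=(1-\rho\cos\theta)/(\rho\sin\theta)$ and define the complex amplitude

$$C_k=(1+\mathrm i\tau)(I_k-\bar\lambda I_{k-1})=(1+\mathrm i\tau)\big(\bar\lambda p_k+(1-\bar\lambda)I_k\big). \tag{11}$$

It satisfies

$$p_k=\operatorname{Re}C_k,\qquad C_k=\lambda C_{k-1}+\beta(x_{k+1}-\bar x),\qquad\beta=(1+\mathrm i\tau)|1-\lambda|^2/\eta. \tag{12}$$

Since $\mu\le L$, we have $\theta\le\zeta^3$. Elementary estimates then give

$$0<\tau\le2\zeta,\quad|(1+\mathrm i\tau)(1-\lambda)|\le2\theta,\quad|\beta|\le\frac{2\theta^2}\eta\le2\mu\zeta^3\theta,\quad\frac{\zeta\theta}2\le1-\rho\le\zeta\theta.$$

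We use two standard inequalities. The PL condition implies $f_0(x)-\min f_0\ge\frac\mu2\|x-x^\circ\|^2$ [18], and hence $\|x-x^\circ\|\le\|\nabla f_0(x)\|/\mu$. Also, if $\nabla\varphi$ is $L$-Lipschitz, then for every vector $d$,

$$\varphi\big(x+\eta(d-\nabla\varphi(x))\big)\le\varphi(x)-\tfrac\eta2\|\nabla\varphi(x)\|^2+\tfrac\eta2\|d\|^2. \tag{13}$$

For $\bar x=x^\circ$, formula (11) and $\|x_0-x^\circ\|\le Q/\mu$ give

$$\|C_{-1}-q\|\le3\zeta Q. \tag{14}$$

The two lemmas below and the proof of Theorem 2 use the initial controller state only through (14). Write $\epsilon=10\zeta Q$ and $\alpha_m=e^{-\pi\zeta m}$.

**Lemma 1.** For all $k\ge0$, one has $\|x_k-x^\circ\|\le3Q/\mu$ and $\|p_k-\operatorname{Re}(\lambda^k)q\|\le\epsilon$. For each $m\ge0$ there is an index $t_m\in[mN,(m+1)N)$ such that $w_m=x_{t_m}$ satisfies

$$\|\nabla f(w_m)-(-1)^m\alpha_mq\|\le\epsilon. \tag{15}$$

*Proof.* Fix $k$ and let $P=\max_{0\le l\le k}\|p_l\|$. Apply (13) to $f_0$ with $d=p_l-\nabla r_0(x_l)$, and use the PL inequality. For $l\le k+1$ this yields

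$$f_0(x_l)-\min f_0\le\frac{(Q+P)^2}{2\mu},\qquad\|x_l-x^\circ\|\le\frac{Q+P}\mu.$$

Summing (12) gives $\|C_l-\lambda^{l+1}C_{-1}\|\le4\zeta^2(Q+P)$ for $l\le k$. Hence $P\le(1+3\zeta)Q+4\zeta^2(Q+P)$, so $P\le2Q$. It follows that $\|x_k-x^\circ\|\le3Q/\mu$ and

$$\|C_k-\lambda^kq\|\le4\zeta Q. \tag{16}$$

Now let $q_m=(-1)^m\alpha_mq=\lambda^{mN}q$, and consider the $R=\lceil\zeta/\theta\rceil\le N$ steps starting at $mN$. During these steps $\|p_k-q_m\|\le6\zeta Q$.

The values of $\varphi=f-\langle q_m,\cdot\rangle$ at any two iterates differ by at most $9Q^2/(2\mu)+2Q\cdot6Q/\mu\le17Q^2/\mu$. Summing (13) over the $R$ steps shows that one of them has

$$\|\nabla\varphi(x_k)\|^2\le36\zeta^2Q^2+\frac{34Q^2}{\eta\mu R}\le70\zeta^2Q^2\le\epsilon^2.\qquad∎$$

**Lemma 2.** Let $x^\star$ be a critical point of $f$, and let $\zeta\mu\le\nu\le\mu$. Suppose that $\|\Phi(x_k)-x^\star\|_\infty\le(1-\eta\nu)\|x_k-x^\star\|_\infty$ for all $k\ge K$. Then

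$$\|x_k-x^\star\|_\infty\le(6Q/\nu)(1-\zeta\theta/4)^{k-K}\qquad(k\ge K).$$

*Proof.* Since $\|\nabla f_0(x^\star)\|\le Q$, we have $\|x^\star-x^\circ\|\le Q/\mu$. Change the reference point to $x^\star$. By (11), this changes $C_k$ by at most $2\zeta^3Q$. At $k=K$, the inequalities

$$\|C_{k-1}\|_\infty\le E,\qquad\|x_k-x^\star\|_\infty\le2E/\nu$$

therefore hold with $E=3Q$. Whenever they hold, (10) and (12) give

$$(1-2\theta^2)\|C_k\|_\infty\le(1-\zeta\theta/2+4\zeta^2\theta)E.$$

So $\|C_k\|_\infty\le(1-\zeta\theta/4)E$, and then $\|x_{k+1}-x^\star\|_\infty\le(1-\eta\nu/2)\,2E/\nu$. Since $\eta\nu\ge\theta$, both inequalities hold at the next step with $E$ multiplied by $1-\zeta\theta/4$. ∎

### C. Proofs of Theorem 2 and Corollary 1

**Barriers.** The Jacobian of $\Phi$ has nonnegative entries, so $\Phi$ preserves order. By (10),

$$x_k\le u\ \text{ and }\ p_k\le\nabla f(u)\quad\Longrightarrow\quad x_{k+1}\le u. \tag{17}$$

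Assume $q\ge(B+\gamma)\mathbf 1$. For the other sign, exchange odd and even peaks below. We have $\epsilon\le\gamma/10$. Since $2\pi\zeta Q\le\epsilon$, Lemma 1 gives

$$p_k\le\alpha_mq+2\epsilon\mathbf 1\qquad\text{for }k\ge\max\{0,(m-2)N\}. \tag{18}$$

For odd $m$, put $u_m=2x^+-w_m$. By (7) and (15), $\nabla f(u_m)\ge\alpha_mq+(\gamma-\epsilon)\mathbf 1$. Thus $u_m$ is a barrier in the sense of (17) at all the steps in (18). In particular, it is already a barrier at the preceding odd peak.

**The first peak.** By (15), every coordinate of $\nabla f(w_1)$ is less than $-B$. Suppose that $s=\max_j(w_1-x^+)_j$ is positive and attained at $j$. Submodularity and (7) give $\partial_jf(w_1)\ge\partial_jf(x^++s\mathbf 1)\ge-B$, a contradiction. Hence $w_1\le x^+$.

**Reflection.** For odd $m$,

$$w_m\le x^+\iff w_m\le u_m\implies w_{m+2}\le u_m\iff w_m\le u_{m+2}\implies w_{m+2}\le u_{m+2}\iff w_{m+2}\le x^+.$$

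The two implications use the barriers $u_m$ and $u_{m+2}$ between steps $t_m$ and $t_{m+2}$. So $w_m\le x^+$ for all odd $m$. With the inequalities reversed and starting at $m=0$, the same argument gives $w_m\ge x^-$ for all even $m$.

Let $m_0=\lceil\ln(4Q/\gamma)/(\pi\zeta)\rceil$. For $k\ge m_0N$ we have $\|p_k\|_\infty<\gamma/2$. Taking $x=x^\pm$ in (7) gives $\pm\nabla f(x^\pm)\ge(\gamma/2)\mathbf 1$. So $x^+$ and $x^-$ are themselves barriers from that step on. One of $m_0,m_0+1$ is odd and the other is even, so $x^-\le x_k\le x^+$ for $k\ge K$.

**Global minimizers.** These exist because $f$ is coercive. Let $\hat x$ be one, and put $v=2x^+-\hat x$. Writing $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, submodularity gives [19]

$$f(\hat x\wedge v)+f(\hat x\vee v)\le f(\hat x)+f(v).$$

By (7), the function $f(x)-f(2x^+-x)$ is strictly increasing in each coordinate. The reflection of $\hat x\wedge v$ is $\hat x\vee v$. So if $\hat x\wedge v\ne\hat x$, then

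$$f(\hat x\wedge v)-f(\hat x\vee v)<f(\hat x)-f(v).$$

Adding the two inequalities contradicts the minimality of $\hat x$. Hence $\hat x\le v$, that is, $\hat x\le x^+$. Symmetrically $\hat x\ge x^-$. This proves (i).

For (ii), let $x$ lie in the box and put $s=\|x-x^\star\|_\infty$. Comparing $x$ with $x^\star\pm s\mathbf 1$ gives $\|\Phi(x)-x^\star\|_\infty\le(1-\eta\mu)s$. So $x^\star$ is the only critical point in the box, and hence the unique global minimizer. Lemma 2 with $\nu=\mu$ gives the rate. ∎

**Proof of Corollary 1.** The scheme commutes with translations and orthogonal maps, and it then acts separately on each $u_j$. We may thus take $n=1$, $x^\star=\bar x=0$ and $f_0(x)=x^2/2$.

By (11) and (12), initially $2|x_0|\ge|C_{-1}|\ge|f'(x_0)|\ge\frac45|x_0|\ge4B$. Suppose at some step that $E=|C_{k-1}|\ge2B$ and $|x_k|\le2E$. Equations (10) and (12) give

$$|x_{k+1}|\le2(1-\eta)E+\eta\big(E+|\beta||x_{k+1}|+E/2\big),$$

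so $|x_{k+1}|\le(2-\eta/4)E$. Hence $|C_k/C_{k-1}-\lambda|\le4\zeta^3\theta$. The ratio $C_k/C_{k-1}$ thus has modulus in $[1-2\zeta\theta,\,1-\zeta\theta/4]$ and argument in $[\theta/2,2\theta]$. As $4\zeta\theta\le\eta/4$, the inequality $|x_{k+1}|\le2|C_k|$ persists.

After $O(\ln|x_0|/(\zeta\theta))$ steps, the modulus of the amplitude is at most $4B$ for the first time. Within $2N$ further steps, its argument comes within $\theta$ of $\pi\mathbb Z$, while its modulus remains at least $3B$.

At that moment $|x|\le8B$, and (14) holds with $Q=8B$ and a real $q$ satisfying $3B\le|q|\le4B$. Also $3B\ge B+2\pi$ and $\zeta\le2\pi/(100Q)$. Theorem 2(ii) applies from this state and gives the stated bound. ∎

**Continuous time.** Fix $k_d$, $\zeta$ and $0<\omega\le\mu k_d\zeta^3$. Let $N\to\infty$ with $h=\pi/(N\omega)$ and $\eta=hk_d$. The gains (6) tend to

$$a=2\zeta\omega,\qquad k_p=ak_d,\qquad k_i=k_d\omega^2(1+\zeta^2).$$

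Scheme (3) is a consistent one-step method for the first-order form of (1), whose vector field is globally Lipschitz. It therefore converges on bounded time intervals. The bounds of Theorem 2 and Corollary 1 depend on the step only through $k\theta=\omega kh$. They pass to the limit at each time, with $\omega t$ in place of $k\theta$.

### D. Proof of Theorem 3

Put $e=\ell\delta$. Since $Q\ge B\sqrt n$, we have $\Lambda\ge10\sqrt n$, $\epsilon\le e$ and $\|\nabla g(x^\circ)\|\le2Q$. The Hessian of $g$ is symmetric, so $\nabla g$ is also $\ell$-Lipschitz in the Euclidean norm. Lemma 1 then gives $\|x_{k+1}-x_k\|\le8\eta\ell Q/\mu\le\delta$.

**Labels.** For each coordinate $j$ and each $v\in2\delta\mathbb Z$, use the hypothesis to choose walls

$$s_j^+(v)\in[v+\delta,v+2\delta],\qquad s_j^-(v)\in[v-2\delta,v-\delta].$$

We attach a label $v_k\in(2\delta\mathbb Z)^n$ to each iterate. Let $v_0$ be a lattice point nearest to $x_0$. Increase coordinate $j$ of the label by $2\delta$ if $x_{k+1,j}>s_j^+(v_{k,j})$, decrease it by $2\delta$ if $x_{k+1,j}<s_j^-(v_{k,j})$, and otherwise leave it unchanged.

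Steps have length at most $\delta$, so every coordinate stays between the walls of its label. When a label coordinate changes, $x_{k,j}$ lies between its old and new values. Thus every point of the segment $[v_k,v_{k+1}]$ is within $2\delta$ of $x_k$ in the maximum norm.

**Label changes decrease $g$.** Suppose $x_{k,j}\le s<x_{k+1,j}$, where $s=s_j^+(v_{k,j})$. Since $|\partial_{jj}r|\le L+\ell\le1/\eta$,

$$\partial_jr(x_k)\ge B-e-(s-x_{k,j})/\eta.$$

Substitution in (10) gives $\partial_jg(x_k)<p_{k,j}-B+e$.

Once $A\rho^k\le B-5e$, the right side is at most $-3e$. Then $\partial_jg<-e$ on the whole segment $[v_k,v_{k+1}]$. Likewise, a downward change in coordinate $j$ requires $\partial_jg>e$ on that segment. From this time on, every step that changes the label decreases $g(v_k)$ by at least $2\delta e$.

All labels lie within $3.2Q/\mu$ of $x^\circ$, so $|g(v_k)-g(x^\circ)|\le12\ell Q^2/\mu^2$. There are therefore at most $12\Lambda^2$ such steps.

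**A period without a change.** The integers $m$ with $B-6e\le A\alpha_m\le B-5e$ are consecutive. Their number is at least

$$\frac e{\pi\zeta B}-1\ge\frac1{\pi\zeta\Lambda}-1\ge2(12\Lambda^2+1).$$

Hence for two of them, $m$ and $m+1$, the label has a constant value $v$ on $[mN,(m+2)N)$.

At the positive peak, (15) gives $\partial_jf\ge B-7e$ for every $j$. So $\partial_jg\ge-7e$ there, and $\partial_jg(v)\ge-9e$. The negative peak gives $\partial_jg(v)\le9e$.

Take $K=mN$. Since $B-6e\ge B/3$, we have $K\le\ln(3A/B)/(\zeta\theta)$. For $k\ge K$ we have $g(v_k)\le g(v)$. If $g=f_0$, the PL inequality and quadratic growth give

$$\|v_k-x^\circ\|\le\|\nabla g(v)\|/\mu\le9\sqrt n\,\ell\delta/\mu.$$

Adding $\|x_k-v_k\|\le2\delta\sqrt n$ completes the proof. ∎

### E. Proof of Theorem 4

Throughout the deletion procedure, $f'$ is negative just to the left of the remaining points and positive just to their right. So $x^\star$ is a local minimizer.

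Choose $0<\nu\le\mu$ and $d>0$ with $f''\ge\nu$ on $[x^-,x^+]$, where $x^\pm=x^\star\pm d$. Let $\gamma>0$ be at most $\nu d$ and at most the difference between any two steepnesses. We claim that

$$\text{for each }z>x^+\text{ there is }u\in[x^+,z]\text{ with }f'(u)+f'(z)\ge\gamma. \tag{19}$$

If $f'(z)\ge0$, take $u=x^+$. Otherwise $z$ lies in a descending gap to the right of $x^\star$. This gap was removed when the procedure chose a steeper, ascending gap between it and $x^\star$. Take $u$ to maximize $f'$ on that ascending gap. Since $f'$ increases on $[x^\star,x^+]$, we have $u\ge x^+$. This proves (19).

Assume $q>0$; otherwise exchange odd and even peaks. Take $\zeta$ so small that $\zeta\mu\le\nu$, $\epsilon\le\gamma/10$, and $q-2\epsilon$ is positive and exceeds every steepness. By (15), $w_1$ lies to the left of all critical points, so $w_1\le x^+$.

Suppose that $m$ is odd and $w_m\le x^+<w_{m+2}$. Apply (19) with $z=w_{m+2}$. By (15) and (18), the resulting $u$ satisfies $f'(u)\ge p_k$ for all $k\ge mN$. The map $\Phi$ is nondecreasing, so (17) gives $z\le u$. Then $u=z$ and $f'(z)\ge\gamma/2$. But (15) gives $f'(z)\le\epsilon$, a contradiction.

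Thus all odd peaks lie at or below $x^+$. Symmetrically, all even peaks lie at or above $x^-$. Eventually $|p_k|\le\gamma\le\pm f'(x^\pm)$, and the iterates then enter and remain in $[x^-,x^+]$. On this interval $0\le\Phi'\le1-\eta\nu$, so Lemma 2 applies. ∎

### F. Proof of Theorem 5

Rescale time so that $k_p=1$. The equation becomes

$$\ddot x+(a+k_df''(x))\dot x+f'(x)=0.$$

With $y=\dot x+k_df'(x)$, the coercive function $\mathcal E=y^2/2+(1+ak_d)f(x)$ satisfies $\dot{\mathcal E}=-a\dot x^2-k_df'(x)^2$. If $a=k_d=0$, conservation of $\mathcal E$ proves the theorem.

**Case $0<a+k_d<2$.** The equilibria are finitely many sinks and saddles. A non-global local minimum has a nonempty open basin. By LaSalle's principle, an orbit that is bounded in backward time tends to an equilibrium in backward time. Such orbits fill only finitely many points and curves. So the basin contains an orbit along which $\mathcal E\to\infty$, and hence $\|(x,y)\|\to\infty$, as $t\to-\infty$.

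In the variables $(x,y)$, the vector field is a bounded perturbation of a linear field with characteristic polynomial $s^2+(a+k_d)s+1$. That linear field is a focus. The orbit therefore winds around the origin infinitely often in backward time.

On the axis $x=0$ we have $\dot x=y$, so $\dot x$ vanishes at a sequence of times tending to $-\infty$. At these times $y=k_df'(x)$, so $|x|\to\infty$. The open basin thus contains rest states at arbitrarily large distance.

**Case $a+k_d\ge2$.** We first show that no solution travels from rest at $x_1\ge5\pi$ down to $\pi$ without turning. If one did, its speed $V(x)=-\dot x$ would satisfy

$$V>0\text{ on }(\pi,x_1),\qquad V(x_1)=0,\qquad V'=a+k_df''-f'/V.$$

Suppose $k_d\ge1$. Let $W(x)=k_dB(1+\sin x)+x-3\pi/2$. Then $W(3\pi/2)=0$, and $W>\max\{0,f'\}$ for $x>3\pi/2$. There is a first point in $(3\pi/2,x_1)$ where $V=W$, and there $V'\le W'$. But at that point $V'-W'=a+k_d-1-f'/W>0$, a contradiction.

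Suppose instead $k_d<1$. Put $b=1-k_d$ and $U=(V-k_df')/b$. Since $f'^2/V\ge2f'-V$,

$$b^2UU'=abU-f'+k_df'^2/V\ge(a-k_d)bU-b^2f'.$$

As $a-k_d\ge2b$, this gives

$$(U^2/2+f)'\ge2U\qquad\text{wherever }U\ge0. \tag{20}$$

We have $f(\pi)=2B+\pi^2/2$, $f'(\pi)>0$, and $f\le B+31$ on $[3\pi/2,5\pi/2]$. So the maximum of $f$ on $[\pi,5\pi/2]$ is attained at a critical point $x_s\in(\pi,3\pi/2)$, where $U=V/b>0$. By (20), $U$ stays positive on $[x_s,5\pi/2]$, and $U\ge12$ on $[3\pi/2,5\pi/2]$.

Integrating (20) gives $U^2/2+f\ge2B+24\pi$ at $5\pi/2$. Therefore

$$E:=U^2/2+f-x^2-2B=U^2/2-x^2/2-B(1+\cos x)$$

is positive there. While $E>0$ and $U>0$, we have $U>x$ and $E'\ge2(U-x)>0$. So $E$ increases and $U$ stays positive up to $x_1$.

It follows that $U(x_1)>U(x_1-2\pi)$. Also $f'(x_1)>f'(x_1-2\pi)$. Hence $V(x_1)>V(x_1-2\pi)>0$, again a contradiction.

Finally, suppose that a solution started at rest at $x_0>B$ first reaches $\pi$ at time $T$. Let $x_1\ge x_0$ be its maximum on $[0,T]$. There it is at rest and $f'(x_1)>0$. By what we have proved, the leftward swing from $x_1$ turns at some $x_2>\pi$. The state at this turn is not an equilibrium, so $f'(x_2)<0$.

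At its last visit to $x_2$ before $T$, the solution must therefore have strictly negative velocity. That leftward swing began at rest at some $x_3\in(x_2,x_1]$. It is faster than the first swing at $x_2$ and no faster at $x_3$. The two swings therefore share a position and velocity, yet have different speeds on reaching $x_2$. This contradicts uniqueness of solutions.

So every solution started at rest at $x_0>B$ stays above $\pi$. ∎
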